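# Exact complexity exponents of a self-adaptive inertial projection and contraction method for variational inequalities, with applications to least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration complexity of the self-adaptive inertial projection and contraction method of Jolaoso, Sunthrayuth, Cholamjiak and Cho, in the parameter range of their weak convergence theorem. Let $L$ be the Lipschitz constant, $D$ the initial distance to a solution, $\lambda_1$ the initial stepsize and $\mu\in(0,1)$ the parameter of the stepsize rule. Let $m\ge0$ be the least integer with $\mu^m\lambda_1L<1$. For fixed parameters and fixed $\lambda_1L$, reaching residual $\varepsilon$ takes $\Theta((LD/\varepsilon)^{2^{m+1}})$ iterations in the worst case, for both pseudomonotone and monotone problems. Thus the exponent doubles each time the initial stepsize overestimates $1/L$ by a further factor $1/\mu$. For smooth convex minimization the exact exponent is $2^m$. For unconstrained least squares it is at most $(2^m+1)/2$, with equality whenever $\lambda_1L\notin\{1,\mu^{-1},\mu^{-2},\dots\}$. A safeguard that needs no extra evaluation restores the exponents of the case $m=0$ for every initial stepsize.

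**Keywords:** Variational inequality problem; Projection and contraction method; Self-adaptive stepsize; Iteration complexity; Lower bound

**Mathematics Subject Classification:** 47J25, 65K15, 90C25, 90C60.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $A:H\to H$ is $L$-Lipschitz continuous. The *variational inequality problem* (VIP) asks for a point

$$p\in C\quad\text{with}\quad\langle Ap,y-p\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is written $VI(C,A)$. We measure the accuracy of $y\in C$ by the *tangent residual* [2]

$$r(y):=\operatorname{dist}\big(0,Ay+N_C(y)\big),$$

where $N_C$ is the normal cone. If $C=H$, then $r(y)=\|Ay\|$.

The extragradient method of Korpelevich [7] uses two projections per iteration. The *projection and contraction method* of He [5] and Sun [12] needs only one:

$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\quad d_n=x_n-y_n-\lambda(Ax_n-Ay_n),\\[2pt] x_{n+1}=x_n-\gamma\dfrac{\langle x_n-y_n,d_n\rangle}{\|d_n\|^2}\,d_n,\end{cases}\tag{1.2}$$

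with $\gamma\in(0,2)$. Suppose that $A$ is pseudomonotone, that $\lambda L\in(0,1)$ is fixed, and that the starting point is within distance $D$ of a solution. A telescoping argument then shows that both methods reach residual $\varepsilon$ in $O((LD/\varepsilon)^2)$ iterations (see [3] for the extragradient method).

Since $L$ is often unknown, Yang and Liu [14] updated the stepsize from observed difference quotients. Jolaoso, Sunthrayuth, Cholamjiak and Cho [6] combined such a rule with inertia and a variant of (1.2).

**Algorithm 1** ([6]).

**Initialization:** Take $\lambda_1>0$, $\mu\in(0,1)$, $\sigma\in(1,2)$, $\gamma\in(1,2/\sigma)$, $\{\theta_n\}\subset[0,1)$ and $x_0,x_1\in H$.

**Step 1.** Put $u_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put $y_n=P_C(u_n-\lambda_nAu_n)$. Stop if $u_n=y_n$ or $Ay_n=0$.

**Step 3.** Put $x_{n+1}=u_n-\gamma\eta_nd_n$, where

$$d_n=u_n-y_n-\lambda_n(Au_n-Ay_n),\qquad\eta_n=(1-\mu)\frac{\|u_n-y_n\|^2}{\|d_n\|^2},\tag{1.3}$$

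and put

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|u_n-y_n\|}{\|Au_n-Ay_n\|},\lambda_n\Big\},$$

with $\lambda_{n+1}=\lambda_n$ if $Au_n=Ay_n$.

Under a bound on $\theta_n$ and a weak lower semicontinuity condition on $\|A\cdot\|$, Theorem 3.8 of [6] gives weak convergence for pseudomonotone $A$, with no restriction on $\lambda_1$. Its proof starts at an unspecified index $n_0$, after the stepsize has settled, and gives no complexity bound.

Rates are known for other adaptive methods. For monotone problems, Shen and Kılınç-Karzan [10] proved a last-iterate residual rate $o(n^{-1/2})$ for a parameter-free extragradient method. Ou, Themelis and Latafat [8] proved a best-iterate rate $O(n^{-1/2})$ for an adaptive forward-reflected-backward method. The closest negative result we know is due to Yang, Li, Fatkhullin and He [13]. They showed that a large initial stepsize in gradient descent with decaying stepsizes costs an exponentially large constant, while the power of $1/\varepsilon$ is unchanged.

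It is therefore natural to ask whether the theorem of [6] can be strengthened to a bound $O((LD/\varepsilon)^2)$, with a constant depending on $\lambda_1L$. We show that this is possible exactly when $\lambda_1L<1$, and we find the true exponent in all other cases. Put

$$K:=\lambda_1L,\qquad m:=\min\{j\in\{0,1,2,\dots\}:\mu^jK<1\}.\tag{1.4}$$

For fixed $K$ and fixed parameters satisfying Condition 2 below, the worst-case number of iterations until $r(y_n)\le\varepsilon$ has the following order.

| Problem class | Exact order | Range of $K$ |
|---|---|---|
| Pseudomonotone VIP, monotone VIP | $(LD/\varepsilon)^{2^{m+1}}$ | all $K>0$ |
| Smooth convex minimization | $(LD/\varepsilon)^{2^m}$ | all $K>0$ |
| Unconstrained least squares | $(LD/\varepsilon)^{(2^m+1)/2}$ | $K\notin\{1,\mu^{-1},\mu^{-2},\dots\}$ |

For example, if $\mu=0.8$, the first exponent is $2$ for $\lambda_1=0.9/L$, is $32$ for $\lambda_1=2/L$, and is $4096$ for $\lambda_1=10/L$.

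The cause is the coefficient $\eta_n$. A coefficient of this form goes back to Solodov and Tseng [11], whose stepsize is either small in advance or certified by a linesearch. In Algorithm 1 the stepsize is corrected only after it has been used, so $d_n$ can be much smaller than $u_n-y_n$. Take $C=H=\mathbb R$ and $Ax=\max\{x,0\}-2$. If $\lambda_n>1$ and $u_n$ is large, then $y_n<0$, and

$$x_{n+1}=u_n+\tfrac12\gamma(1-\mu)\lambda_n(u_n-2)^2,\qquad\lambda_{n+1}=\mu\lambda_n(1-2/u_n).$$

The iterate is essentially squared, while the stepsize is only multiplied by about $\mu$. This can happen $m$ times. The three exponents measure how slowly the method can recover in each class.

Section 2 contains two lemmas on inertial sequences. Section 3 proves the first two rows of the table and analyses a safeguard. Section 4 treats least squares. The viscosity algorithm of [6] is not considered.

## 2 Preliminaries

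A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. The projection $P_C$ is nonexpansive and satisfies $x-P_Cx\in N_C(P_Cx)$. Each $p\in VI(C,A)$ satisfies $p=P_C(p-\lambda Ap)$ for all $\lambda>0$. We write $t_+=\max\{t,0\}$.

In this section $0\le\theta_1\le\theta_2\le\dots\le\theta\le1/3$. For any sequence $\{z_n\}$ we put

$$\tilde z_n:=z_n+\theta_n(z_n-z_{n-1}).$$

The first lemma is the Lyapunov argument of Alvarez and Attouch [1], as used in [6, Lemma 3.6], with an extra term of arbitrary sign.

**Lemma 2.1.** *Let $\beta\in(0,1]$ and $\delta:=\beta(1-\theta)^2-\theta(1+\theta)>0$. Suppose that $z_n\in H$ and $\pi_n\in\mathbb R$ satisfy*

$$\|z_{n+1}\|^2\le\|\tilde z_n\|^2-\beta\|z_{n+1}-\tilde z_n\|^2-\pi_n,\qquad k\le n<l.$$

*Put $Z=\max\{\|z_{k-1}\|,\|z_k\|\}$. Then*

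$$\delta\sum_{n=k}^{l}\|z_n-z_{n-1}\|^2+\sum_{n=k}^{l-1}\pi_n\le8Z^2.\tag{2.1}$$

*If all $\pi_n\ge0$, then also*

$$\max_{k\le n\le l}\|z_n\|^2\le6Z^2,\qquad\sum_{n=k}^{l-1}\|z_{n+1}-\tilde z_n\|^2\le\frac{32Z^2}{\delta}.\tag{2.2}$$

*Proof.* Put $v_n=z_n-z_{n-1}$, $\xi_n=\theta_n(1+\theta_n+\beta(1-\theta_n))\le2/3$ and

$$\Gamma_n=\|z_n\|^2-\theta_n\|z_{n-1}\|^2+\xi_n\|v_n\|^2.$$

We have

$$\|\tilde z_n\|^2=(1+\theta_n)\|z_n\|^2-\theta_n\|z_{n-1}\|^2+\theta_n(1+\theta_n)\|v_n\|^2,$$

$$\|z_{n+1}-\tilde z_n\|^2\ge(1-\theta_n)\big(\|v_{n+1}\|^2-\theta_n\|v_n\|^2\big).$$

Since $\theta_n\le\theta_{n+1}$ and $\beta(1-\theta_n)-\xi_{n+1}\ge\delta$, these give

$$\Gamma_{n+1}\le\Gamma_n-\delta\|v_{n+1}\|^2-\pi_n.$$

By convexity, $\theta_n\|z_{n-1}\|^2\le\|z_n\|^2+\frac{\theta_n}{1-\theta_n}\|v_n\|^2$. Also $\xi_n\ge\theta_n/(1-\theta_n)$, because $\beta(1-\theta_n)^2\ge\theta_n^2$. Hence $\Gamma_n\ge0$. Summing, and using $\Gamma_k\le4Z^2$ and $\delta\|v_k\|^2\le4Z^2$, we obtain (2.1).

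If all $\pi_n\ge0$, then $\|z_n\|^2\le\frac13\|z_{n-1}\|^2+4Z^2$, which gives the first bound in (2.2). The second follows from (2.1) and $\|z_{n+1}-\tilde z_n\|^2\le2\|v_{n+1}\|^2+2\|v_n\|^2$. □

**Lemma 2.2.** *Let $z_n,q_n\in\mathbb C$ satisfy $z_{n+1}=q_n\tilde z_n$.*

(1) *Put $V_n=|z_n|+\frac12|z_n-z_{n-1}|$. Then $|\tilde z_n|\le V_n$ and $V_{n+1}\le2\max\{1,|q_n|\}V_n$. If $q_n\in[0,1]$, then $V_{n+1}\le\frac{1+q_n}2V_n$.*

(2) *Let $0\le\chi\le1/6$. If $|z_k|\ge|z_{k-1}|$ and $|q_n|\ge1-\chi$ for $k\le n<l$, then $|\tilde z_l|\ge(1-2\chi)^{l-k+1}|z_k|$.*

*Proof.* (1) The first two bounds follow from the triangle inequality. For $q_n\in[0,1]$, write $z_{n+1}-z_n=-(1-q_n)z_n+q_n\theta_n(z_n-z_{n-1})$. Then

$$V_{n+1}\le\tfrac{1+q_n}2|z_n|+\tfrac32q_n\theta_n|z_n-z_{n-1}|\le\tfrac{1+q_n}2V_n.$$

(2) If $|z_n|\ge(1-2\chi)|z_{n-1}|$, then

$$|\tilde z_n|\ge(1+\theta_n)|z_n|-\theta_n|z_{n-1}|\ge\Big(1-\frac{2\chi\theta_n}{1-2\chi}\Big)|z_n|\ge(1-\chi)|z_n|.$$

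For $n<l$ this gives $|z_{n+1}|\ge(1-2\chi)|z_n|$. The claim follows by induction. □

## 3 Main results

We work under the following conditions.

**Condition 1:** $A$ is $L$-Lipschitz continuous and pseudomonotone on $H$, and some $p\in VI(C,A)$ satisfies $\max\{\|x_0-p\|,\|x_1-p\|\}\le D$.

**Condition 2:** $\mu\in(0,1)$, $\sigma\in(1,2)$, $\gamma\in(1,2/\sigma)$ and $0\le\theta_1\le\theta_2\le\dots\le\theta<1$, where

$$\beta(1-\theta)^2>\theta(1+\theta),\qquad\beta:=\frac2{\sigma\gamma}-1.$$

**Remark 3.1.** The last inequality is equivalent to the bound $\theta<\frac{\sqrt{1+8\beta}-2\beta-1}{2(1-\beta)}$ of [6, Theorem 3.8]. Since $\beta<1$, it implies $\theta<1/3$. Our upper bounds do not need the weak lower semicontinuity condition of [6]. The examples in Theorems 3.6 and 4.2 are finite-dimensional, so they satisfy it.

Let $n_*$ be the first index $n$ with $r(y_n)\le\varepsilon$, and assume $Q:=LD/\varepsilon\ge1$. Replace $A$ by $z\mapsto\varepsilon^{-1}A(\varepsilon z/L)$, multiply $C$ and the iterates by $L/\varepsilon$, and multiply the stepsizes by $L$. This gives another run of Algorithm 1 with the same $n_*$. **In all proofs we therefore take $L=\varepsilon=1$, $D=Q$ and $\lambda_1=K$.**

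Fix $K$ and the parameters in Condition 2. Let $\mathcal T_{\rm pm}(Q)$ be the supremum of $n_*$ over all $H,C,A,x_0,x_1$ satisfying Condition 1. Define $\mathcal T_{\rm mon}(Q)$ by restricting to monotone $A$, and $\mathcal T_{\rm cvx}(Q)$ by restricting to $A=\nabla f$ with $f$ convex. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\mu,\sigma,\gamma,\theta$ and $K$.

### 3.1 The upper bounds

By a *step* we mean an index $n$ with $1\le n<n_*$. The definition of $y_n$ gives

$$d_n-\lambda_nAy_n\in N_C(y_n).\tag{3.1}$$

Also $\underline\lambda:=\min\{K,\mu\}\le\lambda_n\le K$. Hence every step satisfies

$$\|d_n\|\ge\lambda_nr(y_n)>\underline\lambda.\tag{3.2}$$

In particular, the algorithm is well defined up to $y_{n_*}$. Put

$$e_n=u_n-y_n,\qquad\kappa_n=\frac{\lambda_n\|Au_n-Ay_n\|}{\|e_n\|},\qquad h_n=\gamma\eta_n\lambda_n.$$

Then $\kappa_n\le\lambda_n$, $\lambda_{n+1}=\lambda_n\min\{1,\mu/\kappa_n\}$ and

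$$(1-\kappa_n)\|e_n\|\le\|d_n\|\le(1+\kappa_n)\|e_n\|,\qquad\|x_{n+1}-u_n\|=\gamma(1-\mu)\frac{\|e_n\|^2}{\|d_n\|}.\tag{3.3}$$

Let $\nu=1-(1-\mu)/\sigma\in(\mu,1)$. By (1.4) we can fix $\rho\in(\nu,1)$ with $K(\mu/\rho)^m<\rho$. Call a step *regular* if $\kappa_n\le\nu$, *irregular* if $\kappa_n>\nu$, and *singular* if $\kappa_n>\rho$. A *block* is a finite interval $[k,l)$ of regular steps. By (3.2) and (3.3), there are constants $0<\underline h\le\bar h$ such that every nonsingular step satisfies

$$\underline h\le h_n\le\bar h,\qquad\|x_{n+1}-u_n\|\asymp\|e_n\|\gtrsim1.\tag{3.4}$$

The next lemma is the computation of [6, Lemma 3.4] with an arbitrary comparison point.

**Lemma 3.2.** *Assume Conditions 1 and 2. For every regular step $n$ and every $z\in C$,*

$$\|x_{n+1}-z\|^2\le\|u_n-z\|^2-\beta\|x_{n+1}-u_n\|^2-2h_n\langle Ay_n,y_n-z\rangle.$$

*For $z=p$ the last inner product is nonnegative.*

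*Proof.* Regularity gives

$$\langle d_n,e_n\rangle\ge\frac{1-\mu}\sigma\|e_n\|^2=\frac{\eta_n}\sigma\|d_n\|^2.\tag{3.5}$$

By (3.1), $\langle d_n,y_n-z\rangle\ge\lambda_n\langle Ay_n,y_n-z\rangle$. Add these inequalities and insert the result into the expansion of $\|u_n-z-\gamma\eta_nd_n\|^2$. The last assertion follows from (1.1) and pseudomonotonicity. □

**Lemma 3.3.** *Assume Conditions 1 and 2.*

(1) *At most $m$ steps are singular, and at most $J:=\big\lceil(\log(K/\nu))_+/\log(\nu/\mu)\big\rceil$ steps are irregular.*

(2) *If $n\le n_*$ and at most $j\le m$ singular steps precede $n$, then $x_n,u_n,y_n$ lie within distance $\lesssim Q^{2^j}$ of $p$.*

(3) *If $n$ is the $j$-th singular step, then $h_n\lesssim Q^{2^j}$.*

*Proof.* (1) At the $j$-th singular step, $\rho<\kappa_n\le\lambda_n\le K(\mu/\rho)^{j-1}$, so $j\le m$. The same argument with $\nu$ in place of $\rho$ gives the bound $J$.

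(2) Put $R_n=\max\{Q,\|x_0-p\|,\dots,\|x_n-p\|\}$. We have $\|u_n-p\|\le2R_n$ and $\|y_n-p\|\le(1+K)\|u_n-p\|$. Thus $\|e_n\|\lesssim R_n$.

By Lemmas 3.2 and 2.1, a whole block multiplies $R_n$ by at most $\sqrt6$. A nonsingular step gives $R_{n+1}\lesssim R_n$, by (3.4). A singular step gives $R_{n+1}\lesssim R_n^2$, by (3.2) and (3.3). The steps before $n$ consist of at most $J$ irregular steps and at most $J+1$ blocks. Hence $R_n\lesssim Q^{2^j}$.

(3) By (3.2) and (2), $h_n\lesssim\|e_n\|^2\lesssim(Q^{2^{j-1}})^2$. □

For convex minimization we do not assume that the objective decreases along the iterates. We use an iterate as the comparison point, a device familiar from [9], to show that a penalized objective decreases within every window of a fixed length.

**Theorem 3.4.** *Under Condition 2, for every $K>0$ and $Q\ge1$,*

$$\mathcal T_{\rm pm}(Q)\lesssim Q^{2^{m+1}},\qquad\mathcal T_{\rm cvx}(Q)\lesssim Q^{2^m}.$$

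*Proof.* Put $R=Q^{2^m}$. By Lemma 3.3(1), it suffices to bound the length of a block $[k,l)$. By (3.4), (2.2) and Lemmas 3.2 and 3.3(2),

$$l-k\lesssim\sum_{n=k}^{l-1}\|x_{n+1}-u_n\|^2\lesssim R^2.$$

This proves the first bound.

Now let $A=\nabla f$ with $f$ convex, so that $p$ minimizes $f$ on $C$. Put

$$E_n=\max\{\|x_n-y_n\|,\|x_{n-1}-y_n\|\}^2.$$

By (3.4), every regular step satisfies $1+E_n\lesssim\|x_{n+1}-x_n\|^2+\|x_n-x_{n-1}\|^2$. Convexity gives $\langle Ay_n,y_n-z\rangle\ge f(y_n)-f(z)$. Hence Lemma 3.2 and (2.1) yield constants $c_1,c_2>0$ such that

$$\sum_{n=j}^{j'-1}\Big[c_1(1+E_n)+2h_n\big(f(y_n)-f(z)\big)\Big]\le c_2\max\{\|x_j-z\|,\|x_{j-1}-z\|\}^2\tag{3.6}$$

for all $z\in C$ and $k\le j<j'\le l$. Put $c_3=c_1/(2\bar h)$, fix an integer $W\ge\max\{2,c_2/(2\underline hc_3)\}$, and put $c_4=c_1/(4\bar hW)$. Define

$$F_n=f(y_n)-f(p)+c_3E_n+c_4n.$$

We claim that for each $j\in[k,l-W]$ there is $n\in(j,j+W)$ with $F_n<F_j$. Otherwise, for all $n\in[j,j+W)$,

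$$f(y_n)-f(y_j)\ge c_3E_j-c_3E_n-c_4W,$$

and so

$$2h_n\big(f(y_n)-f(y_j)\big)\ge2\underline hc_3E_j-c_1E_n-c_1/2.$$

With $z=y_j$ and $j'=j+W$, the left side of (3.6) is then at least $W(c_1/2+2\underline hc_3E_j)>c_2E_j$. This contradicts (3.6) and proves the claim.

Starting from any $j\in[k,l-W]$ and applying the claim repeatedly, we reach an index $n\in(l-W,l)$ with $F_n<F_j$. Since $F_n\ge c_4n$,

$$c_4(l-W-j)\le f(y_j)-f(p)+c_3E_j.$$

Sum over $j$ and use (3.6) on the whole block with $z=p$. This gives $(l-W-k)_+^2\lesssim R^2$, and hence $l-k\lesssim R$. □

### 3.2 The lower bounds

All our examples have $C=H$. In that case $e_n=\lambda_nAu_n$, $d_n=\lambda_nAy_n$ and

$$x_{n+1}=u_n-h_nAy_n,\quad h_n=\gamma(1-\mu)\lambda_n\frac{\|Au_n\|^2}{\|Ay_n\|^2},\quad\kappa_n=\frac{\|Au_n-Ay_n\|}{\|Au_n\|}.\tag{3.7}$$

In particular, a step is singular if $\|Ay_n\|<(1-\rho)\|Au_n\|$.

The examples use $m$ singular steps to move the iterate far along a coordinate on which $A$ is very weak. Weak rotations are a standard source of slow convergence (see, for example, [4]). A complex coordinate below stands for two orthonormal real coordinates.

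**Lemma 3.5.** *Assume Conditions 1 and 2, with $C=H$. Suppose that $n_*>m$ and that steps $1,\dots,m$ are singular. Let $\zeta$ be a real or complex coordinate, with value $\zeta_n$ at $x_n$. Let $a\in\{\omega,\mathrm i\omega\}$, where $\omega>0$ is below a sufficiently small constant. Suppose that*

(i) *for $m<n\le n_*$, the $\zeta$-component of $A$ equals $a\zeta$ at $u_n$ and at $y_n$;*

(ii) *$|\zeta_{m+1}|\ge\max\{|\zeta_m|,4/\omega\}$.*

*Then $n_*\gtrsim\omega^{-1}$ if $a=\omega$, and $n_*\gtrsim\omega^{-2}$ if $a=\mathrm i\omega$.*

*Proof.* By Theorem 3.4, $n_*$ is finite. By Lemma 3.3(1), no step $n>m$ is singular. For these steps $h_n\le\bar h$ and

$$\zeta_{n+1}=q_n\tilde\zeta_n,\qquad q_n=1-h_na(1-\lambda_na).$$

We have $|q_n|\ge\operatorname{Re}q_n\ge1-\chi$, where $\chi=\bar h\omega$ if $a=\omega$, and $\chi=\bar hK\omega^2$ if $a=\mathrm i\omega$. Take $\omega$ so small that $\chi\le1/6$ and $K\omega\le1/2$. Lemma 2.2(2) gives

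$$1\ge\|Ay_{n_*}\|\ge\frac\omega2|\tilde\zeta_{n_*}|\ge2(1-2\chi)^{n_*}\ge2(1-2\chi n_*).$$

Hence $n_*\ge1/(4\chi)$. □

**Theorem 3.6.** *Under Condition 2, for every $K>0$ and $Q\ge1$,*

$$\mathcal T_{\rm pm}(Q)\asymp\mathcal T_{\rm mon}(Q)\asymp Q^{2^{m+1}},\qquad\mathcal T_{\rm cvx}(Q)\asymp Q^{2^m}.$$

*The lower bounds hold already with $C=H=\mathbb R^5$ and $x_0=x_1$.*

*Proof.* By Theorem 3.4, only the lower bounds remain, and they are trivial for bounded $Q$. For every large $S$ we construct problems with initial distance $\lesssim S$ to which Lemma 3.5 applies with $\omega\asymp S^{-2^m}$. The mapping will be monotone for $a=\mathrm i\omega$ and a convex gradient for $a=\omega$. Taking $S$ proportional to $Q$ then proves the theorem.

Write $x=(t,s,w,\zeta)\in\mathbb R^3\times\mathbb C$. If $m=0$, take $Ax=(0,0,0,a\zeta)$, $\omega=4/S$ and $x_0=x_1=(0,0,0,S)$. From now on let $m\ge1$, so that $\mu^{m-1}K\ge1$. Put

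$$\psi(v)=\min\{1,v_+/8\},\qquad\Psi(v)=\int_0^v\psi.$$

The function $\Psi$ is convex and nondecreasing, and $v-4\le\Psi(v)\le v_+$.

*Step 1: repeated squaring in the plane.* Run Algorithm 1 for

$$F(t,s)=\big(t_++\psi(t+2KS),\ s_+-2\big),\qquad x_0=x_1=(S,-2K).$$

Write $x_n=(t_n,s_n)$, and let $s_n'$ be the second coordinate of $y_n$. For large $S$,

$$Fu_1=(S+1,-2),\qquad y_1=(S-K(S+1),0),\qquad Fy_1=(1,-2).$$

Therefore $h_1\asymp S^2$, $x_2=(S-h_1,2h_1-2K)$ and

$$\lambda_2=\mu K\frac{\sqrt{(S+1)^2+4}}S=\mu K\big(1+S^{-1}+O(S^{-2})\big).$$

Since $t_2<-2KS<t_1$, the sequence $t_n$ is nonincreasing from then on, and the first component of $F$ vanishes at $u_n$ and $y_n$ for $n\ge2$.

We show by induction that, for $2\le n\le m$,

$$\tilde s_n\asymp S^{2^{n-1}},\qquad\lambda_n=\mu^{n-1}K\big(1+S^{-1}+O(S^{-2})\big).\tag{3.8}$$

This holds for $n=2$. If it holds for some $n\le m$, then $\lambda_n\ge1+1/(2S)$, so

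$$s_n'=\tilde s_n-\lambda_n(\tilde s_n-2)\le-\frac{\tilde s_n}{2S}+2K<0.\tag{3.9}$$

Thus $Fu_n=(0,\tilde s_n-2)$ and $Fy_n=(0,-2)$. By (3.7),

$$h_n\asymp S^{2^n},\qquad s_{n+1}=\tilde s_n+2h_n,\qquad\lambda_{n+1}=\mu\lambda_n(1-2/\tilde s_n),$$

which gives (3.8) for $n+1$.

Put $\ell=\max\{2K,-s_1',\dots,-s_{m-1}'\}$. For $m\le2$ we have $\ell=2K$, and for $m\ge3$ we have $\ell\lesssim S^{2^{m-2}}$. For $m\ge2$, (3.9) gives $-s_m'\gtrsim S^{2^{m-1}-1}$. Hence

$$-s_m'-\ell\to\infty\quad\text{as }S\to\infty\qquad(m\ge2).\tag{3.10}$$

*Step 2: the mapping.* We add a term that first acts at iteration $m$. For $\tau\in(0,1]$ and $0<\omega\le1/(2K)$, to be chosen below, define

$$g(x)=w+\tau\operatorname{Re}\zeta+\tau\Psi(-s-\ell),$$

$$f(x)=\tfrac12t_+^2+\Psi(t+2KS)+\tfrac12s_+^2-2s+\Psi(g(x)),$$

$$Ax=\nabla f(x)+(0,0,0,a\zeta).$$

The functions $g$ and $f$ are convex. So $A$ is monotone, and for $a=\omega$ it is the gradient of the convex function $f+\frac\omega2|\zeta|^2$. It vanishes at $p=(-2KS,2,0,0)$.

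We check that $A$ is $1$-Lipschitz. The $t$-component is decoupled, and its slopes are $0$, $1/8$ and $1$. Since $\|\nabla g\|\le\sqrt3$ and $\nabla g$ is $\frac18$-Lipschitz, the mapping $\psi(g)\nabla g$ is $\frac12$-Lipschitz. On $\{s\le0\}$, the $(s,w,\zeta)$-part of $A$ therefore has Lipschitz constant at most $\frac12+\omega\le1$. On $\{s\ge0\}$, the function $g$ does not depend on $s$. There this part is the direct sum of $s\mapsto s-2$ and a $(\frac12+\omega)$-Lipschitz mapping of $(w,\zeta)$. Thus $A$ is $1$-Lipschitz on both half-spaces, and hence on $H$.

Start at $x_0=x_1=(S,-2K,w_1,0)$, where $w_1=0$ if $m\ge2$ and $w_1=8+2K$ if $m=1$. Then $\|x_1-p\|\le4KS$ for large $S$.

*Step 3: the first $m$ iterations.* Let $m\ge2$. At points with $s\ge-\ell$, $w=0$ and $\zeta=0$, we have $Ax=(F(t,s),0,0)$. So the run agrees with Step 1 up to and including the computation of $y_m$. By (3.10), once $S$ is large in terms of $\tau$, we have $-s_m'-\ell\ge8$ and $g(y_m)\ge8$. Hence

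$$Ay_m=(0,-2-\tau,1,\tau).$$

If $m=1$, then $Au_1=(S+1,-2,1,\tau)$ and $g(y_1)=8+K-K\tau^2\ge8$. Hence

$$Ay_1=(1,-2,1,\tau(1-Ka)).$$

In both cases, $2\le\|Ay_n\|\le4$ and $\|Au_n\|\asymp S^{2^{n-1}}$ for $n\le m$. So $n_*>m$ and steps $1,\dots,m$ are singular.

Put $R=S^{2^m}$. By (3.7), $h_m\ge2c_5R$ with a constant $c_5>0$ independent of $\tau$ and $\omega$. For large $S$ this gives

$$w_{m+1}\le-c_5R<w_m,\qquad\zeta_m=0,\qquad|\zeta_{m+1}|\ge\tau c_5R.\tag{3.11}$$

*Step 4: the added term never acts again.* By Lemma 3.3(2),

$$\|u_n\|,\ \|y_n\|\le c_6R\qquad(n\le n_*).$$

The constant $c_6$ is independent of $\tau$ and $\omega$, because that lemma is uniform over all problems satisfying Condition 1. Now fix

$$\tau=\min\Big\{1,\frac{c_5}{2c_6}\Big\},\qquad\omega=\frac4{\tau c_5R},$$

and take $S$ large. At any point with $w\le-c_5R$ and norm at most $c_6R$, we have $g\le-c_5R+2\tau c_6R\le0$.

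Suppose that $m<n\le n_*$ and $w_n\le\min\{w_{n-1},-c_5R\}$, as holds for $n=m+1$. Then $\tilde w_n\le w_n$, so $g(u_n)\le0$. Hence the $w$-coordinate of $y_n$ is also $\tilde w_n$, and $g(y_n)\le0$. If $n<n_*$, it follows that $w_{n+1}=\tilde w_n\le w_n$.

By induction, $g\le0$ at $u_n$ and $y_n$ for all $m<n\le n_*$. This gives hypothesis (i) of Lemma 3.5, and (3.11) gives (ii). Since $\omega\asymp S^{-2^m}$, the proof is complete. □

**Remark 3.7.** One mapping can serve for all accuracies. Fix $L$ and $D$, take the examples for $\varepsilon=2^{-j}$, $j\ge1$, translate their solutions to the origin, and form their orthogonal sum on $\ell_2$. A run started in one summand stays there. For this single mapping, the supremum of $n_*$ over starting points in the ball of radius $D$ has the order given in Theorem 3.6 as $\varepsilon\to0$.

### 3.3 The safeguarded algorithm

The loss disappears if irregular steps are rejected, as they would be in a linesearch such as that of [11]. The test below uses only quantities that Algorithm 1 already computes.

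**Algorithm 2.** Proceed as in Algorithm 1, but set $\eta_n=0$ whenever

$$\lambda_n\|Au_n-Ay_n\|>\Big(1-\frac{1-\mu}\sigma\Big)\|u_n-y_n\|.$$

**Theorem 3.8.** *Under Conditions 1 and 2, for every $\lambda_1>0$, Algorithm 2 satisfies*

$$n_*\le1+J+c\Big(\frac D{\varepsilon\min\{\lambda_1,\mu/L\}}\Big)^2,$$

*where $J$ is as in Lemma 3.3 and $c$ depends only on $\mu,\sigma,\gamma,\theta$. If $A$ is the gradient of a convex function, then $n_*\lesssim Q$.*

*Proof.* The stepsize rule is unchanged, so at most $J$ steps are irregular. At these steps $x_{n+1}=u_n$. Together with Lemma 3.2, this shows that Lemma 2.1 applies to $x_n-p$ over all steps, with $\pi_n=0$. Thus

$$\|x_n-p\|^2\le6Q^2,\qquad\sum_{n<n_*}\|x_{n+1}-u_n\|^2\le32Q^2/\delta.$$

At a regular step, (3.2) and (3.3) give $\|x_{n+1}-u_n\|\ge\gamma(1-\mu)\underline\lambda/4$. This proves the first bound. For the second, apply the block estimate in the proof of Theorem 3.4 with $R=Q$. □

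After its last rejected step, Algorithm 2 is a run of Algorithm 1. The weak convergence theorem of [6] therefore applies to it under the same hypotheses.

## 4 Applications to the least squares problem

The image restoration experiments in [6] use the mapping

$$Ax=B^T(Bx-b),\qquad\|B^TB\|\le L.$$

Define $\mathcal T_{\rm ls}(Q)$ by restricting to these mappings, with $C=H$ of arbitrary finite dimension. For $m\ge1$ this class has a smaller exponent than general convex minimization, but the exponent still grows like $2^m$.

Translate $p$ to the origin, so that $Ax=Gx$ with $G=B^TB$ and $0\le G\le I$. Then $e_n=\lambda_nGu_n$ and $d_n=(I-\lambda_nG)e_n$. The coordinate $z_n$ of $x_n$ along a unit eigenvector with eigenvalue $a$ satisfies

$$z_{n+1}=q_n(a)\tilde z_n,\qquad q_n(a):=1-h_na(1-\lambda_na).\tag{4.1}$$

### 4.1 The upper bound

**Theorem 4.1.** *Under Condition 2, $\mathcal T_{\rm ls}(Q)\lesssim Q^{(2^m+1)/2}$ for every $K>0$ and $Q\ge1$.*

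*Proof.* Put $a_0=\min\{1/(2K),1/\bar h\}$. Write $x=x^-+x^+$ for the orthogonal decomposition corresponding to the eigenvalues $a\le a_0$ and $a>a_0$.

*Step 1: small eigenvalues.* Let $a\le a_0$. At a nonsingular step, $0\le q_n(a)\le1-\underline ha/2$. At the $j$-th singular step, $|q_n(a)|\lesssim1+aQ^{2^j}$ by Lemma 3.3(3). Lemma 2.2(1) gives

$$|\tilde z_n|\lesssim(|z_0|+|z_1|)\exp(-\underline han/4)\prod_{j=1}^m\big(1+aQ^{2^j}\big).$$

We have $1+aQ^{2^j}\le(1+an)(1+Q^{2^j}/n)$ and $a(1+an)^m\exp(-\underline han/4)\lesssim1/n$. Summing squares over an eigenbasis, we obtain

$$\|e_n^-\|\lesssim\frac Qn\prod_{j=1}^m\Big(1+\frac{Q^{2^j}}n\Big).$$

Let $\Lambda\ge1$ and $n_1=\lceil\Lambda Q^{(2^m+1)/2}\rceil$. For steps $n\ge n_1$, the factors with $j<m$ are at most $2$. Hence

$$\|e_n^-\|\lesssim\frac Qn+\frac{Q^{2^m+1}}{n^2}\lesssim\frac1\Lambda.\tag{4.2}$$

*Step 2: large eigenvalues.* Fix $\sigma'>\sigma$ so close to $\sigma$ that $\beta'=2/(\sigma'\gamma)-1$ still satisfies $\beta'(1-\theta)^2>\theta(1+\theta)$. By (3.4) and (4.2), we can fix the constant $\Lambda$ so that every regular step $n\ge n_1$ satisfies

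$$\|e_n^-\|^2\le(1-\mu)\Big(\frac1\sigma-\frac1{\sigma'}\Big)\|e_n\|^2.$$

We have $\langle y_n^+,d_n^+\rangle=\lambda_n\langle y_n^+,Gy_n^+\rangle\ge0$ and $\langle e_n^-,d_n^-\rangle\le\|e_n^-\|^2$. At such a step, (3.5) therefore gives

$$\langle u_n^+,d_n^+\rangle\ge\langle e_n^+,d_n^+\rangle\ge\frac{1-\mu}{\sigma'}\|e_n\|^2\ge\frac{\eta_n}{\sigma'}\|d_n^+\|^2.\tag{4.3}$$

With $\alpha_n:=\|x_{n+1}^+-u_n^+\|^2$, it follows that

$$\|x_{n+1}^+\|^2\le\|u_n^+\|^2-\beta'\alpha_n.$$

The middle inequality of (4.3) also gives $\|d_n^+\|\gtrsim\|e_n\|$. Since $\|e_n\|\gtrsim1$ and $\|e_n\|\ge\underline\lambda a_0\|u_n^+\|$, we get $\alpha_n\gtrsim1+\|u_n^+\|^2$. Hence $\alpha_n\gtrsim1+\|x_{n+1}^+\|^2$.

Let $[k,l)$ be a block with $k\ge n_1$, and put $\Sigma_n=\sum_{j=n}^{l-1}\alpha_j$. For $k+2\le n<l$, Lemma 2.1 applied on $[n,l)$ gives

$$\Sigma_n\lesssim\|x_n^+\|^2+\|x_{n-1}^+\|^2\lesssim\alpha_{n-1}+\alpha_{n-2}=\Sigma_{n-2}-\Sigma_n.$$

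Thus $\Sigma_n$ decreases by a fixed factor every two steps. Since $\Sigma_k\lesssim Q^{2^{m+1}}$ and $\Sigma_{l-1}\gtrsim1$, the block has length $\lesssim1+\log Q$. By Lemma 3.3(1), $n_*\lesssim n_1+\log Q$. □

### 4.2 The lower bound

For a linear mapping, a very large step requires $Au_n$ to be close to an eigenvector with eigenvalue close to $1/\lambda_n$. That component must then be almost absent from the later extrapolated points, although inertia tends to bring it back. We arrange this by a fixed point argument.

**Theorem 4.2.** *Under Condition 2, if $K\notin\{1,\mu^{-1},\mu^{-2},\dots\}$, then*

$$\mathcal T_{\rm ls}(Q)\asymp Q^{(2^m+1)/2},\qquad Q\ge1.$$

*The lower bound holds with a positive definite diagonal matrix $B$ of order at most $m+2$ and with $x_0=x_1$.*

*Proof.* For $m=0$, take $H=\mathbb R$, $G=\omega=4/S$ and $x_0=x_1=S$, and apply Lemma 3.5.

Let $m\ge1$. Then $\bar\lambda_k:=\mu^{k-1}K>1$ for $1\le k\le m$. For large $S$ we look for

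$$G=\operatorname{diag}(a_1,\dots,a_{m+2}),\qquad a_{m+1}=1,\qquad a_{m+2}=\omega:=\Lambda S^{-(2^m+1)/2},$$

and take $B=G^{1/2}$, $b=0$.

*Step 1: the unknowns.* Regard $(a_k,\lambda_k,h_k)_{k=1}^m$ as independent variables in the compact box $\mathcal B$ defined by

$$|\log(\lambda_k/\bar\lambda_k)|\le(2k-2)\epsilon_0,\qquad|\log(a_k\bar\lambda_k)|\le(2k-1)\epsilon_0,$$

$$|\log(h_k/S^{2^k})|\le(2^k-1)\log E,$$

and put $h_0=S$. Fix $\epsilon_0>0$ so small that, throughout $\mathcal B$, we have $a_k\le1$, $\lambda_1>\dots>\lambda_m$, and

$$|1-\lambda_ka_j|\gtrsim1\qquad(k\le m,\ j\le m+1,\ j\ne k).$$

The constants $E\ge1$ and $\Lambda\ge1$ are chosen in Steps 3 and 4. Until then, hidden constants do not depend on them, $S$ is large in terms of them, and $o(1)$ is uniform on $\mathcal B$ as $S\to\infty$. With $q_k$ as in (4.1), the indices just listed satisfy

$$|q_k(a_j)|\asymp h_k,\qquad|q_k(a_j)|\ge1.\tag{4.4}$$

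*Step 2: a candidate trajectory.* For each point of $\mathcal B$ we define vectors $x_0=x_1,x_2,\dots,x_{m+1}$, and put $u_k=\tilde x_k$. Superscripts denote coordinates. We arrange that

$$x_{k+1}^j=q_k(a_j)u_k^j\qquad(1\le k\le m,\ j\ne k).\tag{4.5}$$

For $j=m+2$, take $x_1^j=S$ and use (4.5). Since $h_k\omega=o(1)$ for $k<m$, both $x_k^{m+2}$ and $u_k^{m+2}$ equal $S(1+o(1))$ for $k\le m$. In particular, $\omega u_k^{m+2}=o(1)$.

For $j\le m+1$, use (4.5) for $k<j$. By (4.4) and induction,

$$|x_{k-1}^j|\le|x_k^j|\le|u_k^j|\le2|x_k^j|\qquad(k\le j).$$

Take $x_1^1=S$. For $2\le j\le m+1$, choose $x_1^j>0$ so that

$$a_j\,|1-\lambda_{j-1}a_j|\,|u_{j-1}^j|=2.\tag{4.6}$$

Then $\|x_1\|\le2S$, and for $1\le k\le m$,

$$|u_k^k|\asymp h_{k-1},\qquad|u_k^{k+1}|\asymp1,\qquad u_k^j=o(1)\quad(k+2\le j\le m+1).\tag{4.7}$$

It remains to define $x_{k+1}^j$ for $j\le k\le m$. For fixed $j\le m$, define numbers backwards by

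$$\varrho_m=0,\qquad\varrho_{k-1}=\frac{\theta_k}{1+\theta_k-\varrho_k/q_k(a_j)}\quad(k=m,\dots,j+1).$$

By (4.4) and $\theta_k\le1/3$, induction gives $|\varrho_k|\le1/2$. Put $x_{k+1}^j=\varrho_kx_k^j$ for $j\le k\le m$. For $k>j$, the recursion says that

$$\big(1+\theta_k-\varrho_k/q_k(a_j)\big)x_k^j=\theta_kx_{k-1}^j,$$

that is, $u_k^j=x_{k+1}^j/q_k(a_j)$. Thus (4.5) holds, and

$$|u_k^j|\lesssim h_{j-1}/h_k=o(1)\quad(j<k\le m),\qquad|x_{k+1}^k|\le\tfrac12|u_k^k|.\tag{4.8}$$

All these quantities depend continuously on the point of $\mathcal B$.

Put $g_k=Gu_k$ and $\hat g_k=(u_k-x_{k+1})/h_k$. For $j\ne k$, (4.5) gives $\hat g_k^j=a_j(1-\lambda_ka_j)u_k^j$, while $|\hat g_k^k|\lesssim h_{k-1}/h_k=o(1)$. From (4.6)–(4.8),

$$\|\hat g_k\|=2+o(1),\qquad\|g_k\|\asymp h_{k-1},\qquad\|Gg_k\|=(a_k+o(1))\|g_k\|.\tag{4.9}$$

*Step 3: consistency.* Let $\phi_k=1-x_{k+1}^k/u_k^k\in[\frac12,\frac32]$. Define a continuous map on $\mathcal B$ by

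$$a_k'=\frac1{\lambda_k}\Big(1-\frac{\phi_k}{h_ka_k}\Big),\qquad h_k'=\gamma(1-\mu)\lambda_k\frac{\|g_k\|^2}{\|\hat g_k\|^2},$$

$$\lambda_1'=K,\qquad\lambda_{k+1}'=\frac{\mu\|g_k\|}{\|Gg_k\|}\quad(k<m).$$

We have $a_k'=(1+o(1))/\lambda_k$ and, by (4.9), $\lambda_{k+1}'=(1+o(1))\mu/a_k$. So $a_k'$ and $\lambda_k'$ lie in their intervals for large $S$.

By (4.9), $h_k'\asymp h_{k-1}^2$ with constants independent of $E$. Fix $E$ so that $E^{-1}h_{k-1}^2\le h_k'\le Eh_{k-1}^2$. Then

$$|\log(h_k'/S^{2^k})|\le\big(2(2^{k-1}-1)+1\big)\log E=(2^k-1)\log E.$$

The map therefore sends $\mathcal B$ into itself, and it has a fixed point by Brouwer's theorem.

At the fixed point, $h_ka_k(1-\lambda_ka_k)=\phi_k$. This is (4.5) for $j=k$, so $\hat g_k=G(I-\lambda_kG)u_k$. The remaining fixed point equations, together with $\lambda_1>\dots>\lambda_m$, are the formula for $h_k$ in (3.7) and the stepsize rule. Hence the candidate trajectory is the actual run of Algorithm 1, with $Au_k=g_k$ and $Ay_k=\hat g_k$. By (4.9), $n_*>m$ and steps $1,\dots,m$ are singular.

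*Step 4: the slow coordinate.* Since $h_m\omega\to\infty$,

$$|x_{m+1}^{m+2}|=(1+o(1))h_m\omega S\ge|x_m^{m+2}|,\qquad\omega|x_{m+1}^{m+2}|\ge\tfrac12E^{-2^m}\Lambda^2.$$

Take $\Lambda^2=8E^{2^m}$. Lemma 3.5, applied to the last coordinate with $a=\omega$, gives

$$n_*\gtrsim\omega^{-1}\asymp S^{(2^m+1)/2}.$$

With $S=Q/2$, this is the lower bound for large $Q$, and it is trivial for bounded $Q$. The upper bound is Theorem 4.1. □

**Remark 4.3.** The matrices in Theorem 4.2 depend on the parameters and on the accuracy, and we make no claim about a particular blurring kernel. For $K\in\{1,\mu^{-1},\mu^{-2},\dots\}$ we have not determined whether Theorem 4.1 is sharp. Theorem 3.6 has no such exceptional values.
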